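\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Fair clustering without centroids:\\ a constant-factor core for the average loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents in a metric space who must be divided into $k$ clusters. The loss of an agent is her average distance to the agents in her cluster. A clustering is in the $\alpha$-core if no group of at least $n/k$ agents can form a cluster of its own in which every member's loss drops by a factor greater than $\alpha$. Caragiannis, Micha and Shah obtained $\alpha=O(n/k)$ and left open whether this can be improved, and in particular whether a constant is possible. We show that it is. There is an absolute constant $\alpha$ for which the $\alpha$-core is nonempty in every metric space and for all $n$ and $k$, and a clustering in it can be found in deterministic polynomial time. Neither the number of clusters nor the size of a deviating group is relaxed.
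\end{abstract}

\section{Introduction}
When data points represent people, a clustering with low total cost may still treat a large, cohesive group poorly. Proportional fairness rules this out. Any $n/k$ of the $n$ agents are entitled to one of the $k$ clusters, and they should have little to gain by claiming it.

\subsection{Proportionally fair clustering}
This requirement was introduced for centroid clustering in \cite{CFLM}, where the loss of an agent is her distance to the nearest center. A ball-growing procedure, Greedy Capture, meets it up to a factor of $1+\sqrt2$ in every metric space, and up to a factor of $2$ when centers may be placed anywhere in Euclidean space \cite{MS}.

\subsection{Clustering without centroids}
In tasks such as team formation and clustered federated learning there are no centers, and an agent cares about who shares her cluster. Caragiannis, Micha and Shah \cite{CMS} extended proportional fairness to this setting. When the loss is the maximum distance to a cluster member, they obtain a factor of $2$. When it is the average distance, they obtain $2\lceil n/k\rceil-3$, against a lower bound of $(1+\sqrt3)/2$. They single out improving the $O(n/k)$ factor as one of their two most important open questions.

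The difficulty comes from tight groups that are slightly too small. Such a group can reach size $n/k$ by recruiting a few distant agents, at almost no cost to its average. Two nearby groups of this kind cannot always both be given a cluster. If one is completed with agents from the other, the second may win them back by recruiting elsewhere. If the two are merged, either can leave, unless the potential recruits in a large surrounding region are already well served.

\subsection{Our result}
We prove that a constant factor is always attainable, which determines the optimal factor up to a constant. Our algorithm grows balls, but it lets a nearly complete group hold a cluster early and records the missing agents as a debt. The debt is paid by agents captured later, or by members of a nearby group, or it is forgiven. Forgiveness is financed by dissolving a cluster. We dissolve a cluster only after the unpaid debt has certified that no badly served agents remain in a large region around it.

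\subsection{Previous work}
We know of no earlier bound for the average loss that is independent of $n/k$. Constant factors are known for weaker requirements. The authors of \cite{CMS} obtain one for fully justified representation, where a deviating group is compared with its best-off member. Individual preference stability \cite{Ahmadi}, which considers the move of a single agent to an existing cluster, also admits a constant factor \cite{Aamand}. For the maximum loss, the exact core can be empty \cite{BDKP}. Losses that combine the centroid and non-centroid models are studied in \cite{CSY}.

We take the ball-growing framework from \cite{CFLM,CMS}. Letting a component grow for as long as it has unmet demand is reminiscent of the method of \cite{GW}. Our proofs do not rely on any earlier result.

\section{Model and formulation}

\subsection{Agents and losses}
There is a set $N$ of $n$ agents with a pseudometric $d$, so that agents may share a location, and an integer $k\le n$. A \emph{clustering} is a partition of $N$ into at most $k$ clusters. The loss of agent $j$ in a set $S\ni j$ is
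\[
 \ell_j(S)=\frac1{|S|}\sum_{i\in S}d(j,i).
\]
We write $u_j$ for the loss of $j$ in her own cluster.

\subsection{Goal}
\begin{definition}
A clustering is in the $\alpha$-core if there is no $S\subseteq N$ with $|S|\ge n/k$ such that $\alpha\,\ell_j(S)<u_j$ for all $j\in S$.
\end{definition}
We seek such a clustering with $\alpha$ independent of the instance. We assume that some distance is positive, and denote the least positive distance by $d_{\min}$. Throughout,
\[
 \tau=\lceil n/k\rceil,\qquad \lambda=256,\qquad \kappa=32,\qquad \sigma=\frac{\tau}{4\lambda}.
\]
The number $\sigma$ need not be an integer.

\section{Sites and debts}
The algorithm works in rounds. Each round has a radius $R$, an integer power of $\lambda$, and round $R$ is followed by round $\lambda R$. This section describes the objects that the rounds act on.

\paragraph{Sites.}
A \emph{site} $a$ is a tentative cluster. It has a fixed center $c_a\in N$ and a set $M_a$ of at most $\tau$ \emph{members}. Distances to sites are measured to their centers. The \emph{deficit} and \emph{cost} of $a$ are
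\[
 \Delta_a=\tau-|M_a|,\qquad \cost(a)=\sum_{j\in M_a}d(j,c_a).
\]
A site is \emph{open}, \emph{complete} or \emph{sealed}. Only open sites gain members. A complete site has $\tau$ members and never changes. Every agent is a member of one site, or a \emph{guest} of one sealed site, or \emph{loose}. A guest carries a \emph{weight}, which never changes, and a \emph{label}, which is the radius of a round.

\paragraph{Sealed sites.}
A sealed site $b$ has a fixed \emph{scale} $D_b$ and a fixed set of $v_b$ \emph{slots}. Its \emph{density} is $\theta_b=v_b/D_b$. We say that it is \emph{due at $R$} if
\[
 \theta_bR\ge\sigma .
\]
Its \emph{class} is the pair $(D_b,Z_b)$, where $Z_b$ is the least power of $\lambda$ at which it is due.

A slot is \emph{vacant} until it is filled or forgiven, and the \emph{debt} of $b$ is its number of vacant slots. A sealed site \emph{retires}, permanently, when its debt reaches zero or when it is enclosed in another site as described below. Until then it is a \emph{debtor}. A debtor is \emph{waiting} if it belongs to a batch of an open site, and \emph{active} otherwise. Open sites and active sites are called \emph{contenders}.

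\paragraph{Batches.}
An open site $a$ holds a possibly empty list of \emph{batches} $B_1,\dots,B_q$ with scales $T_1<\dots<T_q$. Each batch is a nonempty set of debtors. Writing $\delta_i$ for the total debt of $B_i$, we put
\[
 V_i=\Delta_a+\delta_1+\dots+\delta_{i-1},\qquad V(a)=V_{q+1}.
\]
A set of sealed sites is \emph{admissible for $(V,T)$} if its total debt is less than $V$ and all its densities are at most $V/T$. The algorithm keeps each $B_i$ admissible for $(V_i,T_i)$.

\paragraph{Sealing.}
When $a$ is \emph{sealed at scale $D$}, its batches of scale less than $D$ are \emph{enclosed}, and their numbers $V_i$ are frozen. The slots of $a$ are $\Delta_a$ new vacant slots, together with the vacant slots of the sites in the enclosed batches. We say that those sites \emph{contribute} these slots. The remaining batches are \emph{released}, and their sites become active. Two sites share a slot only if one is enclosed in the other, directly or through intermediate sites.

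\paragraph{Settling.}
A site $a$ \emph{settles} a batch of scale $T$ by paying its debt with members. For each slot of a site $y$ in the batch that is vacant (or, for an enclosed batch, that $y$ contributed), the member of $a$ nearest to $c_a$ leaves $M_a$ and fills this slot as a guest of $y$. Her weight and label are both $T$. Batches are settled in increasing order of scale. Settling does not change the numbers $V_i$ of the later batches.

\section{The Debt Capture algorithm}
The algorithm has two phases. The first forms the sites and decides which of them to dissolve. The second moves agents to their final clusters. Choices that we leave unspecified are made by any fixed rule.

\subsection{Growth phase}
Initially all agents are loose. The first radius is the largest power of $\lambda$ not exceeding $d_{\min}/(2n)$. Round $R$ has six steps.

\begin{enumerate}
\item \textbf{Elect.} Start with no leaders. The \emph{rivals} of an open site $a$ are the other contenders that are within $R$ of $a$ and farther than $R/2$ from every leader elected so far. An open rival $y$ is counted as having debt $V(y)$ and density $V(y)/R$.

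While some open site $a$ is farther than $R$ from all leaders and its rivals are admissible for $(V(a),R)$, elect it as a \emph{leader}. It claims its rivals, overriding earlier claims.

Then seal all other open sites at scale $R$. The sites claimed by a leader, if any, form its batch of scale $R$. Each newly sealed site that is unclaimed becomes active, and its final rivals become its \emph{partners}. A leader keeps this title for the round, as long as it remains open.

\item \textbf{Settle.} While the first batch of an open site $a$ has a scale $T$ with
\[
 \cost(a)+\Delta_aR\ge\sigma T/2,
\]
settle that batch and remove it from the list.

\item \textbf{Disband.} Delete every open site with $\Delta_a\ge\sigma$. Its members become loose.

\item \textbf{Found.} While some loose agent $c$ has more than $\tau-\sigma$ loose agents within distance $R$, create a site with center $c$. If there are at least $\tau$ such agents, it takes $\tau$ of them and is complete. Otherwise it takes all of them and is open.

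\item \textbf{Capture.} While a loose agent is within $\kappa R$ of a contender $a$, give her to $a$.
\begin{itemize}
\item If $a$ is active, she fills a vacant slot as a guest of $a$, with weight and label $R$.
\item If $a$ is open, she becomes a member. If now $\Delta_a=0$, the site is complete. If some batch is no longer admissible, let $B_i$ be the first such batch. Seal $a$ at scale $T_i$ and make it active, with the sites of $B_i$ as its partners. Each site of a released batch $B_l$ that has no partners yet receives $\{a\}\cup B_i\cup\dots\cup B_{l-1}$ as its partners.
\end{itemize}

\item \textbf{Dissolve.} Call a debtor \emph{exposed} if it is farther than $R/4$ from every leader. While two unpaired exposed debtors have the same class $(D,Z)$ and are within $16D$ of each other, \emph{pair} them. They remain each other's \emph{mates} forever.

A \emph{descent} is a sequence $z_0,\dots,z_p$ of sites due at $R$ such that
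\begin{itemize}
\item $z_0$ is active;
\item for $i<p$, the site $z_i$ is unpaired and $z_{i+1}$ is a partner of $z_i$ of strictly smaller scale;
\item $z_p$ is paired, or none of its partners of smaller scale is due at $R$.
\end{itemize}
While a descent exists, choose one whose last site $g$ has the least scale, and mark $g$ as \emph{dissolved}. If $g$ is paired, its \emph{receiver} is its mate. Otherwise, if some partner of $g$ is due at $R$, one such partner is its receiver. Otherwise all its partners are its receivers.

With each dissolution, \emph{forgive} the vacant slots of $g$ and of its mate, if these are debtors, and those of every unpaired exposed debtor $x$ within $8D_x$ of $g$. A forgiven site leaves its batch, and empty batches are dropped.
\end{enumerate}

The phase ends after the first round in which $R$ is at least the diameter of $N$, no debtor remains, and at most one site is open. The loose agents and the members of the open site, if there are any, form the \emph{leftover cluster}. Further rounds would change nothing, so in the analysis we let the rounds continue indefinitely.

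\subsection{Placement phase}
We process the sealed sites in decreasing order of scale. Within a scale, dissolved sites come first, in order of dissolution. When $b$ is processed, its \emph{reach} $R_b$ is the largest among the labels of its guests and the round in which it was dissolved. If there is no such number, $R_b=0$.

\begin{enumerate}
\item Go through the enclosed batches $B_i$ of $b$ in order. If $V_iR_b\ge\sigma T_i$, settle $B_i$; the guests of $b$ stay with $b$. Otherwise, every guest of $b$ in a slot contributed by some $y\in B_i$ becomes a guest of $y$, keeping her slot and label.

\item Suppose $b$ was dissolved in round $R$. Each remaining member $j$ becomes a guest of weight $d(j,c_b)+D_b$, and all guests of $b$ take the label $R$. If the receiver is a mate or a due partner, they all move there \emph{in bulk} and occupy no slots. Otherwise they are split into $v_b$ \emph{parcels}, each guest in turn joining a parcel of least total weight, and the parcels move to distinct slots of the receivers.
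\end{enumerate}

Each complete site, and each sealed site that is not dissolved, yields a cluster consisting of its members and guests. The output consists of these clusters and the leftover cluster.

We call a batch \emph{abandoned} if it is released, or if it is enclosed and not settled. For a sealed site $b$, we let $m_b$ be its deficit after step 1 above. Thus $m_b=V_i$ if $B_i$ is its first enclosed batch that is abandoned, and $m_b=v_b$ if there is no such batch.

\section{Analysis}
Our main result is the following.

\begin{thm}\label{thm:main}
For every pseudometric and all $k\le n$, Debt Capture runs in polynomial time and returns a clustering in the $\alpha$-core for the average loss, with $\alpha=2^{70}$.
\end{thm}

We must bound the number of clusters and rule out deviations. Both parts use the next two lemmas, which also show that the algorithm is well defined. All lemmas are proved in the appendix.

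\begin{lem}\label{lem:inv}
The following hold.
\begin{enumerate}
\item[(a)] In round $R$, members are within $\kappa R$ of their center, and within $\kappa R/\lambda$ before the Found step. The sites in a batch of scale $T$ have scale at most $T$ and are within $T$ of its owner.
\item[(b)] After the Elect step of round $R$, active sites are farther than $R/2$ from all leaders. A site dissolved in round $R$ has scale at most $R/\lambda$ and is farther than $R/2-3R/\lambda$ from all leaders.
\item[(c)] Batches of open sites are admissible, and enclosed batches were admissible when enclosed. The ratios $V_i/T_i$ decrease with $i$, and those of enclosed batches exceed the density of their owner. A site holds no batches when it is completed or disbanded.
\item[(d)] A sealed site $b$ has $1\le v_b<\sigma$. When it is sealed, $\cost(b)\le\tau D_b$, and $\cost(b)\le\tau T$ for each enclosed batch of scale $T$. A site that settles a batch of scale $T$ has enough members within $T$ of its center to do so.
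\item[(e)] A site $b$ that is a debtor during round $R$ satisfies $\theta_bR<\lambda\sigma$.
\item[(f)] Every site $x$ that has been active has partners. They are assigned in a round of radius at least $D_x$ and are all debtors at that time. They have scale at most $D_x$ and are within $2D_x$ of $x$, and those of smaller scale have been active. Either they have at least $v_x$ distinct slots in total, or one of them has density greater than $\theta_x$.
\item[(g)] The growth phase ends after polynomially many rounds.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:iso}
Consider a descent at the moment it is chosen.
\begin{enumerate}
\item[(a)] Let $z$ be an unpaired site on it. No earlier dissolution within $5D_z$ of $z$ took place after $z$ received its partners, and none took place in a round of radius greater than $D_z$.
\item[(b)] Neither its last site nor any receiver of that site has been dissolved before.
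\end{enumerate}
\end{lem}

Part (b) implies that guests only move to sites that the placement phase has yet to process. We can now count the clusters.

\begin{prop}\label{prop:count}
The algorithm returns at most $k$ clusters.
\end{prop}

\begin{proof}
Consider the dissolution of a site $g$ in round $R$. Unpaired exposed debtors of class $(D,Z)$ are more than $16D$ apart, so at most one of them is within $8D$ of $g$. Its debt is less than $\lambda\sigma D/Z$, because it is not due at $Z/\lambda$. We have $D\le R$, and $Z\ge R$ by Lemma~\ref{lem:inv}(e). Including $g$ and its mate, the number of slots forgiven is at most
\[
 2\sigma+\lambda\sigma\sum_{D\le R}\ \sum_{Z\ge R}\frac DZ
 =2\sigma+\lambda\sigma\Bigl(\frac{\lambda}{\lambda-1}\Bigr)^2\le\tau .
\]
Suppose the growth phase ends with $s$ complete or sealed sites and $L$ leftover agents, after $f$ dissolutions. For each of the $s$ sites, its members and the new slots created for it number exactly $\tau$. Each slot was either filled by one agent or forgiven. Hence $\tau s\le n-L+\tau f$.

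By Lemma~\ref{lem:iso}(b) the dissolved sites are distinct, so the sites yield $s-f\le(n-L)/\tau$ clusters. This is at most $k$, and it is less than $k$ when $L>0$.
\end{proof}

\subsection{Losses and unhappy agents}
Put $\gamma=2^{12}$ and $A=2^{21}$. We call an agent \emph{$R$-unhappy} if her final loss exceeds $AR$. The argument against deviations rests on three facts:
\begin{enumerate}
\item Once a site is sealed, its scale controls the losses of its agents.
\item An unhappy agent who is not loose belongs to an open site that goes on to take over the debts around it.
\item A site with a large reach therefore has no unhappy agents nearby.
\end{enumerate}
The next three lemmas make these statements precise.

\begin{lem}\label{lem:loss}
Let $b$ be a sealed site, and let $\cost(b)$ be its cost when sealed.
\begin{enumerate}
\item[(a)] Every guest of weight $w$ has final loss at most $\gamma w$.
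\item[(b)] If $j$ is a member of $b$ when it is sealed, then $u_j\le\gamma\,(d(j,c_b)+D_b)$.
\item[(c)] If $b$ is due at $R_b$, it settles all its enclosed batches. Otherwise it is not dissolved, and each member $j$ that it retains has
\[
 u_j\le d(j,c_b)+\frac{2\cost(b)}{\tau}+\frac{320\,m_bR_b}{\sigma}.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:unhappy}
Suppose $j$ is $R$-unhappy and is not loose at the end of round $R$. Then at that time she is a member of an open site. This site is elected in round $\lambda R$, and it never abandons a batch of scale at most $\lambda R$.
\end{lem}

\begin{lem}\label{lem:clear}
Suppose $y$ is sealed in round $R$ or earlier, and some $R$-unhappy agent is within $R$ of $y$. Then $R_y\le\lambda R$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}
Each round and the placement phase take polynomial time. By Lemma~\ref{lem:inv}(g) and Proposition~\ref{prop:count}, it remains to rule out deviations.

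Suppose $|S'|\ge n/k$ and $u_j>\alpha\ell_j(S')$ for all $j\in S'$. Choose $h\in S'$ with the least loss in $S'$, and call this loss $\rho$. By the triangle inequality, for all $j\in S'$,
\[
 \ell_j(S')\ge\max\{\rho,\ d(j,h)-\rho\}\ge\frac{\rho+d(j,h)}3 .
\]
Let $S$ consist of the $\tau$ agents of $S'$ nearest to $h$, including $h$. Then $\sum_{j\in S}d(j,h)\le\tau\rho$.

If $\rho=0$, the agents of $S$ share a location. The first Found step places all but fewer than $\tau$ of the agents at this location in complete sites of diameter zero. Some agent of $S$ then has loss zero, a contradiction. Hence $\rho\ge d_{\min}/n$.

Let $R_0$ be the least power of $\lambda$ with $R_0\ge8\lambda\rho$. It is the radius of a round, and $R_0<8\lambda^2\rho$. With $\Gamma=2^{47}\le\alpha/(72\lambda^2)$ we obtain
\begin{equation}\label{eq:block0}
 u_j>3\Gamma\,(R_0+d(j,h))\qquad\text{for all }j\in S .
\end{equation}
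We will find a site that holds most of $S$ and show that it serves one of these agents well.

\paragraph{Finding the site.}
Let $K$ be the set of agents of $S$ within $R_0/2$ of $h$. By Markov's inequality $|K|>\tau-\sigma$. So after the Found step of round $R_0$, some $j_0\in K$ is not loose. She is $R_0$-unhappy, and her affiliation does not change in the rest of the round. By Lemma~\ref{lem:unhappy} she is a member of an open site $a$, which is elected in round $\lambda R_0$. She joined it before the Capture step of round $R_0$, so $d(j_0,c_a)\le R_0$.

Write $d_j=d(j,c_a)$. Since $d(h,c_a)\le3R_0/2$, inequality \eqref{eq:block0} gives
\begin{equation}\label{eq:block}
 \sum_{j\in S}d_j\le2\tau R_0,\qquad u_j>\Gamma\,(R_0+d_j)\quad\text{for all }j\in S .
\end{equation}
For $j\in S$, let $r_j$ be the least power of $\lambda$ that is at least $\max\{R_0,d_j/2\}$. Then $r_j=R_0$ for $j\in K$, and $r_j<\lambda d_j/2$ whenever $r_j>R_0$. By \eqref{eq:block}, every $j\in S$ is $\lambda r_j$-unhappy, and hence also $r_j$-unhappy.

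We claim that
\begin{equation}\label{eq:member}
 \text{if $a$ is elected in round $\lambda r_j$, then $j\in M_a$ at the end of round $r_j$.}
\end{equation}
Indeed, $a$ is open at the end of round $r_j$ and $d_j\le2r_j$, so $j$ is not loose at that time. By Lemma~\ref{lem:unhappy} she is a member of a site $a'$ that is elected in round $\lambda r_j$. The centers of $a$ and $a'$ are within $(2+\kappa)r_j<\lambda r_j$ of each other. Distinct leaders of that round are farther apart, so $a'=a$.

\paragraph{While the site is open.}
Consider any moment from the election in round $\lambda R_0$ up to the moment at which $a$ ceases to be open. Let $R$ be the latest round in which $a$ was elected. Suppose inductively that, since round $R_0$, it has used no agent of $S$ to settle a batch.

By \eqref{eq:member}, every $j\in S\setminus M_a$ has $r_j\ge R>R_0$, and hence $R<\lambda d_j/2$. All members are within $\kappa R$ of $c_a$, and $|M_a\setminus S|+\Delta_a=|S\setminus M_a|$. Therefore
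\begin{equation}\label{eq:cost}
 \cost(a)+\Delta_aR\le\sum_{j\in S\cap M_a}d_j+\kappa R\,|S\setminus M_a|
 \le\frac{\kappa\lambda}2\sum_{j\in S}d_j\le\kappa\lambda\tau R_0 .
\end{equation}
A batch settled at this moment thus has scale at most $2\kappa\lambda\tau R_0/\sigma=\lambda^3R_0$. By Lemma~\ref{lem:loss}(a), the agents used to settle it have loss at most $\gamma\lambda^3R_0<\Gamma R_0$. They are not in $S$, and the induction continues.

In particular $K\subseteq M_a$ throughout, so $\Delta_a<\sigma$ and $a$ is not disbanded. It cannot remain open forever, since \eqref{eq:member} would give it all $\tau$ agents of $S$. If it became complete, \eqref{eq:cost} would give $u_{j_0}\le(1+\kappa\lambda)R_0$, contrary to \eqref{eq:block}. Hence $a$ is sealed.

\paragraph{After the site is sealed.}
Let $M$ be its set of members when sealed, and let $R$ be the last round in which it was elected. The sealing takes place in round $R$ or $\lambda R$. Every $j\in S\setminus M$ has $r_j\ge R>R_0$, is within $\lambda r_j$ of $a$, and is $\lambda r_j$-unhappy. Lemma~\ref{lem:clear} gives $R_a\le\lambda^2r_j<\lambda^3d_j/2$. Summing over these agents,
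\begin{equation}\label{eq:reach}
 |S\setminus M|\,R_a\le\lambda^3\tau R_0=4\lambda^4\sigma R_0 .
\end{equation}
Now follow the placement phase. As long as $a$ retains all of $S\cap M$, its deficit is at most $|S\setminus M|$. If it then settles a batch $B_i$, this deficit equals $V_i$, so \eqref{eq:reach} gives $T_i\le4\lambda^4R_0$. The agents used have loss at most $4\gamma\lambda^4R_0<\Gamma R_0$ and are not in $S$. So $a$ retains $S\cap M$, which includes $j_0$, through all its settlements, and
\[
 m_aR_a\le4\lambda^4\sigma R_0 .
\]

If $a$ is due at $R_a$, then $m_a=v_a$ by Lemma~\ref{lem:loss}(c), and $D_a\le v_aR_a/\sigma\le4\lambda^4R_0$. Lemma~\ref{lem:loss}(b) gives
\[
 u_{j_0}\le\gamma(1+4\lambda^4)R_0<\Gamma R_0 .
\]
If it is not due at $R_a$, then Lemma~\ref{lem:loss}(c) and \eqref{eq:cost} give
\[
 u_{j_0}\le(1+2\kappa\lambda+1280\lambda^4)R_0<\Gamma R_0 .
\]
Both bounds contradict \eqref{eq:block}. \qed

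\section{Discussion}
We have shown that the average loss, like the maximum loss and the centroid loss, always admits a constant-factor core. The result also holds when exactly $k$ nonempty clusters are required. Each loss bound we use is a bound on the agent's distance to her center plus the mean distance of her cluster to that center, and none concerns the leftover cluster. These bounds survive if we repeatedly split off, as a singleton, the agent of a cluster who is farthest from its center, or any agent of the leftover cluster.

Our constant is very large, and we have not tried to optimize it. The theorem settles the dependence on $n$ and $k$, but at practical cluster sizes the bound of \cite{CMS} is numerically smaller. Finding the best constant, which is at least $(1+\sqrt3)/2$, remains open.

\appendix

\section{Proof of Lemma \ref{lem:inv}}
We prove (a)--(f) together, by induction over the execution. Part (a) is immediate from the steps.

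\emph{(b)} Leaders are more than $R$ apart. A contender within $R/2$ of a leader is therefore claimed by that leader and by no later one. So unclaimed sites are farther than $R/2$ from all leaders, and the sites in a leader's batch of scale $R$ are farther than $R/2$ from all other leaders. The leader itself and the sites in its older batches are farther than $R-R/\lambda$ from all other leaders. This covers every site that is active after the election or becomes active in the Capture step.

A site due at $R$ has scale less than $R$, since it has fewer than $\sigma$ slots. By (f) and the decrease of scales along a descent,
\begin{equation}\label{eq:descent}
 d(c_{z_i},c_{z_l})\le3D_{z_i}\qquad\text{for }i\le l .
\end{equation}
A dissolved site is thus within $3R/\lambda$ of the active site $z_0$.

\emph{(c)} A new batch is a subset of an admissible set. Settling preserves the later numbers $V_i$. The Capture step seals a site as soon as one of its batches fails to be admissible, and encloses only the batches before that one.

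It remains to consider forgiveness. By (b), a dissolved site and its mate are farther than $R/2-19R/\lambda>R/4$ from all leaders, so every forgiven debtor is exposed. Every open site with a batch is a leader, so an exposed waiting site lies in a batch of scale $R$. This is the last batch of its owner, and removing the site keeps all batches admissible.

Admissibility gives $V_{i+1}<2V_i$, while $T_{i+1}\ge\lambda T_i$. So the ratios decrease, and the same comparison applies to the last enclosed batch and its owner. A site with a batch has $\Delta_a=V_1>\delta_1\ge1$, so a single capture cannot complete it. After the Settle step, every remaining batch satisfies
\begin{equation}\label{eq:unsettled}
 \frac{V_iR}{T_i}\le\frac{\Delta_aR}{T_1}<\frac\sigma2 ,
\end{equation}
and captures only decrease these quantities. In particular a site with a batch has $\Delta_a<\sigma/2$ and is not disbanded.

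\emph{(d)} From the Disband step until the next election, every open site has $V(a)<\sigma$. For a site with batches this follows from \eqref{eq:unsettled} and $V_{q+1}<2V_q$. For other sites it follows from the rules of the Disband and Found steps. Hence $v_b<\sigma$. Also $v_b\ge1$, since open sites have positive deficit.

The cost bound is clear from (a) for the scale of a site sealed in an election. If a batch of scale $T$ survives a Settle step, then $\cost(a)+\Delta_aR<\sigma T/2$. Until the next Settle step the cost therefore stays below $\kappa\sigma T/2\le\tau T$. This proves the remaining cost bounds.

When a batch of scale $T$ is formed, its owner has $\tau-\Delta_a$ members, all within $T$ of its center. The batches it then holds have total debt less than $2\sigma-\Delta_a<\tau-\Delta_a$. Batches are settled in order, so these members suffice.

\emph{(e)} We show that no debtor is due at $R$ at the end of round $R$. A due active site starts a descent. When a descent is chosen, its first site is forgiven: either it is paired and is itself dissolved, or it is unpaired, exposed and close to the dissolved site by \eqref{eq:descent}. So the Dissolve step ends, and leaves no due active site. Waiting sites are not due, by admissibility and \eqref{eq:unsettled}.

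A debtor in round $R$ was either a debtor at the end of round $R/\lambda$, or is sealed in round $R$. In the second case it has $\theta_bR<\sigma$, by (d) or \eqref{eq:unsettled}.

\emph{(f)} An open site within $R$ of another site that is elected is claimed. An unclaimed site $x$ sealed in an election was thus eligible, and its final rivals were not admissible for $(v_x,D_x)$. Likewise, the partners of a site $x$ sealed in the Capture step are not admissible for $(v_x,D_x)$. Simultaneous debtors have disjoint slots, so the stated alternative follows in both cases.

A released site $x\in B_l$ without partners was sealed at the election that formed $B_l$. It has scale $T_l$ and debt $v_x$. Before the last capture we had $\delta_l<V_l$, so after it $v_x\le\delta_l\le V_l$. The total debt of its partners is exactly $V_l$.

The bounds on scales and distances follow from (a). Partners assigned in the Capture step are active. Partners of smaller scale assigned in an election were active just before it.

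\emph{(g)} A sealed site keeps its members, of which it has at least one, during the growth phase. So at most $n$ sites are sealed. A sealed site $b$ is due once $R\ge\sigma D_b$, so it is a debtor for $O(\log n)$ rounds. After the radius reaches the diameter, a round that does not end the phase leaves a debtor or two open sites. In the second case a site is sealed at the next election. There are therefore $O(n\log n)$ such rounds. The number of earlier rounds is logarithmic in $n\cdot\operatorname{diam}(N)/d_{\min}$. \qed

\section{Proof of Lemma \ref{lem:iso}}
\emph{(a)} Let the descent be $z_0,\dots,z_p$, with $z=z_l$. The sites $z_0,\dots,z_l$ are unpaired and always have been. Suppose a site $g$ within $5D_z$ of $z$ was dissolved earlier, in round $R$, after $z$ received its partners.

Let $i\le l$ be the least index such that $z_i$ had received its partners before this dissolution. Then $z_i$ is a debtor at some moment after the dissolution. If $i=0$, it is active when the descent is chosen. If $i>0$, it is a debtor when it becomes a partner of $z_{i-1}$. Retirement is permanent, so $z_i$ was a debtor at the dissolution of $g$ and was not forgiven.

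By \eqref{eq:descent}, $z_i$ is within $3D_{z_i}+5D_z\le8D_{z_i}$ of $g$. It was also exposed. If $D_{z_i}=R$, it had received its partners in round $R$, so it was active and Lemma~\ref{lem:inv}(b) applies. If $D_{z_i}<R$, the same lemma places it farther than $R/2-11R/\lambda$ from all leaders. So $z_i$ was forgiven, a contradiction.

Now suppose $R>D_z$ and that $z$ had no partners yet when $g$ was dissolved. The site $z$ took part in the election of round $D_z$, and it receives partners later. So at that time it was either a leader or waiting in a batch of scale $D_z$. In both cases $g$ was within $6D_z\le6R/\lambda$ of a leader, contrary to Lemma~\ref{lem:inv}(b).

\emph{(b)} Once a site or its mate is dissolved, the site is never again a debtor. So neither $z_0$ nor its mate has been dissolved.

Let $y$ be a partner of an unpaired $z_i$. It was a debtor when $z_i$ received its partners. A dissolution of $y$ would have come after that, within $2D_{z_i}$ of $z_i$, which (a) excludes. If $y$ has smaller scale than $z_i$ and has a mate, the same argument applies to the mate, which is within $2D_{z_i}+16D_{z_i}/\lambda$ of $z_i$. These cases cover $z_p$ and all its receivers. \qed

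\section{Proof of Lemma \ref{lem:loss}}
By Lemma~\ref{lem:inv}(c), the enclosed batches that $b$ settles form an initial segment of its list, and they are the whole list if $b$ is due at $R_b$. A site $y$ in an enclosed batch $B_i$ that is not settled satisfies
\begin{equation}\label{eq:down}
 \theta_yR_b\le V_iR_b/T_i<\sigma .
\end{equation}
A site that is dissolved, or that receives guests in bulk, is due in the round concerned and hence at its reach. For a mate this holds because mates have the same class.

\paragraph{Transfers within a scale.}
Guests never move to a site of larger scale, and bulk transfers stay within a scale. Dissolutions take place in rounds of radius greater than the scale of the dissolved site. Lemma~\ref{lem:iso} therefore has three consequences.
\begin{enumerate}
\item[(i)] A site of scale $D$ is a receiver of at most one unpaired dissolved site of scale $D$, since two such sites would be within $4D$ of each other.
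\item[(ii)] If such a receiver is later dissolved, it is paired at that time.
\item[(iii)] The mate of a dissolved site is never dissolved.
\end{enumerate}

\paragraph{Each slot gets at most one parcel per round.}
Only unpaired sites with no due partner send parcels. None of their partners has larger density, so there are enough slots by Lemma~\ref{lem:inv}(f).

Suppose $g$ and then $g'$ are dissolved in the same round and send parcels to the same slot, at receivers $y$ and $y'$. After the pairing, the set of descents only shrinks during the Dissolve step, so $D_g\le D_{g'}$. The sites $y$ and $y'$ are equal or nested. The batch scales along a chain of nested sites decrease geometrically, so $y$ and $y'$ are within $D_{g'}$ of each other. Then $g$ is within $5D_{g'}$ of $g'$, contrary to Lemma~\ref{lem:iso}(a).

\paragraph{Contents of a slot.}
Call a guest \emph{single} if she was placed by a capture or a settlement and has not since left a dissolved site. Her weight equals her label. When $b$ is processed, its guests in any one slot consist of
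\begin{itemize}
\item at most one single guest, whose label $L$ is a round in which $b$ was a debtor or at which $b$ is not due, so that $v_bL<\lambda\sigma D_b$;
\item parcels with distinct labels $L$ at which $b$ is not due, so that $v_bL<\sigma D_b$.
\end{itemize}
For guests placed directly at $b$, this follows from the rules and Lemma~\ref{lem:inv}(e). For guests handed down by an enclosing site, it follows by induction from \eqref{eq:down}. Here we use that a contributed slot was vacant when $b$ was enclosed, and that the enclosing site either settles it or hands down its contents, but not both.

We show by induction along the placement phase that a parcel with label $L$ has total weight at most $9\lambda L$. Given this bound, parcels with distinct labels at most $L$ have total weight at most $(10\lambda-1)L$.

Let $g$ be dissolved in round $R$ and send parcels. By (ii) it received nothing in bulk. It is due at $R$ and is not a debtor after round $R$. So the parcels it holds have labels at most $R/\lambda$, and its single guests have labels at most $R$. Its slots therefore hold weight at most $11v_gR$. By Lemma~\ref{lem:inv}(d), its members receive total weight at most
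\[
 2\tau D_g\le2\tau v_gR/\sigma=8\lambda v_gR .
\]
No individual guest weighs more than $(\kappa+1)R$. Each new parcel weighs at most the average plus the weight of one guest, that is, at most $(8\lambda+11+\kappa+1)R\le9\lambda R$.

\paragraph{Total weight at a site.}
The slots of $b$ hold weight at most $11\lambda\sigma D_b\le3\tau D_b$. Count each member $j$ with weight $d(j,c_b)+D_b$. Apart from bulk transfers, the total weight at $b$ is then at most $5\tau D_b$.

By (i)--(iii), a bulk transfer from an unpaired site weighs at most $5\tau D_b$, a bulk transfer from a mate weighs at most $10\tau D_b$, and $b$ receives at most one of each. The total weight at $b$ is at most $20\tau D_b$.

\paragraph{Distances and losses.}
An agent who becomes a guest of weight $w$ is within $\kappa w$ of her first host, whose scale is at most $w$. For settlements this uses Lemma~\ref{lem:inv}(a) and (d). By (ii) and (iii), at each scale $D$ she makes at most two moves within the scale, of lengths at most $2D$ and $16D$. She also makes at most one move to a smaller scale, of length at most $2D$. Her final center is therefore within $(\kappa+21)w\le64w$ of her.

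A sealed site $b$ that is not dissolved retains at least $\tau-v_b\ge\tau/2$ members. The mean distance $\rho_b$ from its cluster to $c_b$ thus satisfies
\[
 \rho_b\le\frac2\tau\cdot64\cdot20\tau D_b=2560D_b .
\]
Every agent $j$ in this cluster has $u_j\le d(j,c_b)+\rho_b$. A guest of weight $w$ has loss at most $64w+2560w\le\gamma w$, which proves (a). A member of $b$ either stays or becomes a guest of weight at most $d(j,c_b)+D_b$, which proves (b).

If $b$ is not due at $R_b$, it is not dissolved and receives nothing in bulk. It keeps the guests of only $m_b$ slots, each holding weight at most $10\lambda R_b$. Hence
\[
 \rho_b\le\frac2\tau\bigl(\cost(b)+640\lambda m_bR_b\bigr)
 =\frac{2\cost(b)}\tau+\frac{320\,m_bR_b}\sigma ,
\]
which completes the proof of (c). \qed

\section{Proof of Lemma \ref{lem:unhappy}}
Consider the end of round $R$. A member of a complete site has loss at most $2\kappa R$. By Lemma~\ref{lem:loss}, a guest has loss at most $\gamma R$, and a member of a sealed site has loss at most $\gamma(\kappa+1)R$. So $j$ is a member of an open site $a$, and $d(j,c_a)\le\kappa R$.

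Suppose $a$ is not elected in round $\lambda R$, or releases a batch of scale at most $\lambda R$. Then it is sealed at a scale $D_a\le\lambda R$. Either $j$ was used before the sealing to settle a batch of smaller scale, or she is still a member at the sealing. In both cases Lemma~\ref{lem:loss} gives $u_j\le\gamma(\kappa+\lambda)R\le AR$.

Suppose instead that $a$ abandons an enclosed batch of scale at most $\lambda R$, and let $T$ be the scale of the first such batch. Then $a$ is not due at $R_a$, we have $m_aR_a<\sigma T$, and $\cost(a)\le\tau T$ by Lemma~\ref{lem:inv}(d). If $j$ is used to settle a batch, its scale is less than $T$ and $u_j\le\gamma T$. Otherwise Lemma~\ref{lem:loss}(c) gives $u_j\le\kappa R+322T$. Again $u_j\le AR$. Each case contradicts the assumption that $j$ is $R$-unhappy. \qed

\section{Proof of Lemma \ref{lem:clear}}
We first trace a label back to its origin. A \emph{link} of scale $T$ from a site $z$ to a site $z'$ is one of the following:
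\begin{enumerate}
\item[(L1)] $z$ lies in an enclosed, abandoned batch of $z'$ of scale $T$;
\item[(L2)] $z$ is a partner of $z'$, and $T=D_{z'}$;
\item[(L3)] $z$ is the mate of $z'$, and $T=D_{z'}$.
\end{enumerate}
In each case $D_z\le T$, the two sites are within $16T$ of each other, and $z'$ existed in round $T$. A \emph{trail} for $(y,L)$ is a sequence $y=y_0,\dots,y_p$ of sites that are eventually sealed, joined by links of scales $T^0<\dots<T^{p-1}$, such that $y_p$ is a contender at some moment of round $L$.

If $g$ is dissolved in round $L$, its descent, reversed, is a trail for $(g,L)$. All its links have scale greater than $D_g$. If a guest of $y$ has label $L$ on arrival, there is a trail for $(y,L)$, as we see by considering how she arrived.
\begin{itemize}
\item After a capture or a settlement, $y$ itself was a contender in round $L$.
\item After a transfer from a dissolved site $g$, we prefix a link of type (L2) or (L3), of scale $D_g$, to the trail of $g$.
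\item After she is handed down by an enclosing site $b$, we prefix a link of type (L1), of scale less than $D_b$, to the trail for $(b,L)$.
\end{itemize}
So there is a trail for $(y,R_y)$ whenever $R_y>0$.

Now suppose that $R_y\ge\lambda^2R$, and let $j$ be an $R$-unhappy agent within $R$ of $y$. Take a trail for $(y,R_y)$. Let $i$ be the least index with $T^i\ge\lambda R$, or $i=p$ if there is none, and put $z=y_i$. The earlier links have distinct scales, all at most $R$. So $z$ is within $17R$ of $y$ and exists by the end of round $R$.

The site $z$ is a contender or a debtor at some moment after round $R$. If $i=p$, this happens in round $R_y$. Otherwise it happens when the link of scale $T^i$ is made, that is, when $z$ joins the batch, becomes a partner or is paired. So at the end of round $R$ it is open, active or waiting. Let $x=z$ in the first two cases, and let $x$ be the owner of its batch in the third.

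Then $x$ is a contender within $19R\le\kappa R$ of $j$, so $j$ is not loose at the end of round $R$. By Lemma~\ref{lem:unhappy}, she is a member of an open site $a$ that is elected in round $\lambda R$ and abandons no batch of scale at most $\lambda R$. Both $x$ and $z$ are within $(\kappa+19)R<\lambda R/4$ of $a$.

\emph{Case $z=a$.} Since $y$ is already sealed, $i\ge1$, and the link into $z$ has scale at most $R$. If it has type (L1), then $a$ abandons a batch of that scale. Otherwise $D_a\le R$. As $a$ is still open in round $\lambda R$, it must be sealed in a Capture step, where it releases a batch of scale $D_a$. Both possibilities are excluded.

\emph{Case $z\ne a$.} If $x\ne a$, then $a$ claims $x$ in round $\lambda R$. So after that election, $z$ is either enclosed in $x$ or lies in a batch of $a$ of scale at most $\lambda R$. Such a batch is never released. From this election on, $z$ is therefore never a contender and never exposed. This rules out $i=p$. It also rules out each type of link of scale $T^i\ge\lambda R$ out of $z$.
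\begin{itemize}
\item For (L1), the only batch of scale at least $\lambda R$ that $z$ can join belongs to $a$ and has scale $\lambda R$. It is not abandoned.
\item For (L2), a partner assigned in the election of round $\lambda R$ is farther than $\lambda R/2$ from $a$. A partner assigned in a later election or in a Capture step is a contender at that step.
\item For (L3), the pairing takes place in the Dissolve step of a round of radius at least $\lambda R$, and involves only exposed sites.
\end{itemize}
Both cases are impossible, so $R_y\le\lambda R$. \qed

\end{document}
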